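# Exploration and Regret Minimization without Resets Using Blackbox RL Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that follows a single trajectory in an environment with $S$ hidden states and finite diameter. The agent has no reset action, but it is given an algorithm that works when resets are available. We show that any such algorithm can be used as a black-box. An algorithm that explores in $N$ episodes of length $H$ yields one that explores in $H(NS)^{O(\log S)}$ steps without resets. The quasi-polynomial cost is unavoidable: we construct environments in which every reset-free agent needs $N^{\Omega(\log S)}$ steps. We further convert episodic learning algorithms into reset-free algorithms with sublinear regret, where the quasi-polynomial cost is only additive. The conversions make no assumption on mixing or on the observations.

## 1 Introduction

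Most guarantees in reinforcement learning (RL) rely on someone returning the agent to its starting point. Episodic RL builds this into the protocol, and the autonomous exploration framework of [Lim and Auer, 2012] provides a RESET action. Within that framework, [Gajane *et al.*, 2023] showed how to explore using any regret minimizer as a black-box. Their conversion needs both the RESET action and observable states.

An autonomous agent may have neither. If states are observed and mutually reachable, resets matter little, since the agent can tell when it is back where it started. If states are hidden, it cannot tell. Its experiments then start from unknown states that depend on its earlier experiments, and episodic guarantees no longer apply. In this article, we determine what a reset is worth in this situation.

### 1.1 Related Work

Autonomous exploration with resets and observed states has been refined by [Tarbouriech *et al.*, 2020; Cai *et al.*, 2022; Chen *et al.*, 2023]. The benefit of stronger resets, to any previously seen state, is studied by [Mhammedi *et al.*, 2024; Rohatgi and Foster, 2025]. Cutting one trajectory into episodes is a familiar device (e.g., [Wei *et al.*, 2021]), but it requires an episodic algorithm that tolerates adaptively chosen start states.

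The closest works are [Rivest and Schapire, 1993], who replace resets by homing sequences in deterministic automata, and [Even-Dar *et al.*, 2005], who use homing strategies as approximate resets in partially observable MDPs (POMDPs). A random walk is such a strategy, but it can take time exponential in the diameter.

Regret bounds for POMDPs on a single trajectory are known under further assumptions. These include ergodicity together with a memoryless benchmark [Azizzadenesheli *et al.*, 2016], transition probabilities bounded away from zero [Xiong *et al.*, 2022; Russo *et al.*, 2025], and bounded bias span [Jafarnia-Jahromi *et al.*, 2022].

We use four existing ideas:

- Saved states of a black-box serve as policies, as in [Gajane *et al.*, 2023].
- Uninformative rewards make a learner explore, as in [Rakhsha *et al.*, 2021].
- A homing strategy is repeated to make it accurate, as in [Even-Dar *et al.*, 2005].
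- A geometrically stopped chain regenerates on visiting a fixed state, which is classical [Nummelin, 1984].

### 1.2 Main Contribution

We show that the worst-case cost of exploring without resets is $N^{\Theta(\log S)}$ episode lengths, where $N\ge S$ episodes suffice with resets. The upper bound is achieved by one meta-algorithm for all environments. The lower bound is information-theoretic, so it is not limited to black-box methods.

We also prove that knowing the initial hidden state is worth at most $13D\sqrt{SH}$ reward over $H$ steps, where $D$ is the diameter. This lets us carry episodic learning guarantees over to a single trajectory. It follows that, for episodically learnable environments, polynomial cover time is equivalent to sublinear regret with polynomial constants.

## 2 Problem Setting

An *environment* $\mathcal M$ has finite sets of states, actions and observations. The number of states is at most $S\ge2$. Action $a$ in state $s$ produces a next state $s'$ and an observation $o$ with unknown probability $P(s',o\mid s,a)$. The agent sees only $o$. The reward $r_t\in[0,1]$ is a function of the observation at step $t$. Policies may be randomized and history-dependent. A state is *visited* if it is entered at some step.

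**Assumption 1** (Diameter). *For all states $s,g$, some policy started in $s$ visits $g$ within $D$ steps in expectation. This policy may depend on $\mathcal M$, $s$ and $g$.*

With observed states, the least such $D$ is the diameter of [Jaksch *et al.*, 2010], up to an additive 1. The integers $S$ and $D$ are known to the agent.

An algorithm *with resets* interacts in episodes. Each episode starts in a hidden state drawn independently from an unknown distribution $\nu$.

**Definition 1** (Explorer). *An algorithm with resets is an $(N,H)$-explorer for $\mathcal M$ if, for every $\nu$ and every state $g$, it visits $g$ with probability at least $1/2$ within $N$ episodes of length $H$.*

**Definition 2** (Cover time). *A policy has cover time $\Lambda$ if, for every start state and every state $g$, it visits $g$ with probability at least $1/2$ within $\Lambda$ steps, without resets.*

Repeating such a policy $\lceil\log_2(S/\delta)\rceil$ times visits all states with probability at least $1-\delta$.

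We define the optimal values with the best known start state and with an unknown start state:

$$V_T:=\max_s\sup_\pi\mathbb E^\pi_s\sum_{t=1}^Tr_t,\qquad W_T:=\sup_\pi\min_s\mathbb E^\pi_s\sum_{t=1}^Tr_t .$$

The *regret* of a reset-free algorithm, which is given $T\ge 2$, is $V_T-\mathbb E\sum_{t\le T}r_t$ for its worst start state. Thus the benchmark knows the model and chooses where it starts.

**Definition 3** (Learner). *Let $B,\gamma$ be positive integers. An algorithm with resets is a $(B,\gamma)$-learner for $\mathcal M$ if the following holds for every $H$ and $\nu$. After $BH^\gamma$ episodes of length $H$, it outputs a policy whose $H$-step reward from $\nu$ is at least $W_H-2\sqrt H$, in expectation over training and execution.*

Since $W_H$ is at most the optimal value from $\nu$, any episodic PAC algorithm with polynomial sample complexity is a learner.

**Definition 4** (Marked environment). *The environment $\mathcal M^g$ has the dynamics of $\mathcal M$. Each observation carries an extra bit that says whether $g$ was just entered, and this bit is the reward.*

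## 3 Algorithm and Main Result

Our meta-algorithm NO-RESET-EXPLORE is given in Algorithm 1. It uses an $(N,H)$-explorer $\mathfrak E$ as a black-box. The memory of $\mathfrak E$ at the start of an episode defines an $H$-step policy. Following [Gajane *et al.*, 2023], we call this policy a *hypothesis*.

The algorithm keeps a multiset of hypotheses, called the *library*. A *move* draws a uniformly random member of the library and runs it for $H$ steps with fresh random bits. A *$\lambda$-walk* is a sequence of moves that stops with probability $\lambda$ before each move.

### 3.1 Major Steps of the Algorithm

**Choice of Time Scale.** While the library is fixed, moves form a Markov chain on the hidden states. This chain may mix very slowly. Nevertheless, we show that at some moderate time scale it keeps returning to one state. The algorithm guesses this scale, and guesses how long to wait for that state.

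**Simulation of Episodes.** A fresh copy of $\mathfrak E$ is run with walks in place of resets. If every walk passes through the same state, the copy receives independent and identically distributed start states.

**Library Update.** An episode may carry the agent to a region from which the walks do not return. We show that this is unlikely unless its hypothesis makes some transition that the library does not yet make. Adding all hypotheses to the library ensures that such new transitions appear in at most $S^2$ rounds. The algorithm never learns which rounds these are.

---

**Algorithm 1** NO-RESET-EXPLORE

**Input:** A bound $S$ on the number of states and an $(N,H)$-explorer $\mathfrak E$.

**Initialization:** Set $\epsilon:=1/(12N)$ and $k:=\lfloor\log_2S\rfloor+1$. Let $m$ be the least positive integer with
$$m\ge40S\epsilon^{-2}\kappa,\qquad\text{where } b:=3m^2,\quad\kappa:=\ln(8Sb^k).\tag{1}$$
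Set $R:=128kS^3b^{2k}$, $\eta:=\epsilon/S$, $C:=(RN+1)/\eta$, $t_0:=\lceil C/\epsilon\rceil$ and $\lambda_j:=\epsilon/(12mt_0b^j)$. Put one arbitrary $H$-step policy in the library.

In each of $R$ rounds:

1. **Choice of Time Scale:** Draw $I\in\{0,\dots,b^k-1\}$ and $j\in\{0,\dots,k-1\}$ uniformly and independently. Make $It_0$ moves.
2. **Simulation of Episodes:** Start a fresh copy of $\mathfrak E$. Repeat $N$ times: make a $\lambda_j$-walk, which is not shown to the copy; save the copy's hypothesis; let the copy play one episode from the current state.
3. **Library Update:** Add the $N$ saved hypotheses to the library.

---

### 3.2 Description of the Output Policy

To collect reward, we combine a $(B,\gamma)$-learner $\mathfrak A$ with any policy of cover time $\Lambda$, such as Algorithm 1.

A *simulated reset* consists of $\lceil4\Lambda\ln T\rceil$ fresh runs of the covering policy. Each run is stopped after an independent, uniformly random number of steps in $\{1,\dots,\Lambda\}$. The output policy uses episodes of length $\lceil T^{2/(2\gamma+3)}\rceil$ and proceeds as follows:

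1. Train $\mathfrak A$, with a simulated reset before each episode.
2. Until time $T$, alternate simulated resets with episodes of the policy returned by $\mathfrak A$.

### 3.3 Performance Guarantee

Let $\alpha:=1-1/(2\gamma+3)$. Hidden constants depend only on $\gamma$.

**Theorem 1.** *Let $\mathcal M$ satisfy Assumption 1.*

*(a) If $\mathfrak E$ is an $(N,H)$-explorer for $\mathcal M$, then* NO-RESET-EXPLORE *has cover time $H(NS)^{O(\log S)}$.*

*(b) Given a $(B,\gamma)$-learner for $\mathcal M$ and a policy with cover time $\Lambda$, the output policy has regret $O\big((B+D\sqrt S)T^\alpha+\Lambda^{8\gamma+12}\big)$.*

*(c) Any algorithm that is a $(B,\gamma)$-learner for $\mathcal M$ and for every $\mathcal M^g$ can be converted, as a black-box, into a reset-free algorithm with regret*
$$O\big((B+D\sqrt S)\,T^\alpha\big)+(BSD)^{O(\log S)}.$$

The exponent $\log S$ in (a) and (c) is optimal up to a constant factor.

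**Theorem 2.** *There is a constant $N_0$ such that, for every $k\ge1$ and every perfect square $N\ge\max(N_0,2^k)$, there is a family of environments with $S=2^k+1$ and $D=1$ with the following properties.*

*(a) One algorithm is a $(3N,1)$-explorer for all members. One algorithm is a $(3N,1)$-learner for all members and their marked environments.*

*(b) For every reset-free algorithm, there is a member on which it does not have cover time $N^{k/2}$ and has regret at least $3T/4$ at $T=N^{k/2}$.*

**Corollary 1.** *Suppose that a family of environments and their marked environments share a learner with polynomial $B$ and constant $\gamma$. Then the following are equivalent:*

*(i) One policy has polynomial cover time on the family.*

*(ii) One reset-free algorithm has regret at most $B'T^{\alpha'}$ on the family and its marked environments, with polynomial $B'$ and constant $\alpha'<1$.*

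Here "polynomial" refers to any size parameters of the family that include $S$ and $D$.

For an application, consider a POMDP with $S$ states, $A$ actions and $Y$ observations. Each observation is emitted by the state just entered, and the reward is a known function of the observation. The POMDP is *$\sigma$-weakly revealing* if the $S$-th singular value of its $Y\times S$ emission matrix is at least $\sigma$ [Liu *et al.*, 2022].

**Corollary 2.** *For an absolute constant $\alpha<1$, there is a reset-free algorithm whose regret in every $\sigma$-weakly revealing POMDP satisfying Assumption 1 is at most*
$$\mathrm{poly}(S,A,Y,D,1/\sigma)\,T^\alpha+(SAYD/\sigma)^{O(\log S)}.$$

### 3.4 Relation to Existing Work

In a combination lock with $A$ actions, a random walk needs $A^{\Omega(D)}$ steps to reach the end. Theorem 1 provides a homing strategy of quasi-polynomial length whenever exploration with resets is polynomial. Its length depends on the actions and observations only through the black-box.

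To our knowledge, Corollary 2 is the first regret bound for weakly revealing POMDPs on a single trajectory whose only assumption on the dynamics is a finite diameter. The bounds cited in Section 1.1 have better exponents of $T$ under their assumptions, and we do not claim that $\alpha$ is optimal.

Compared to [Gajane *et al.*, 2023], we dispense with both RESET and observable states. In return, we need finitely many states, and our exploration guarantee concerns visiting states rather than reaching them in near-minimal time.

## 4 Analysis

The proof of Theorem 1 rests on three statements:

- Every finite Markov chain has a state that acts as a reset at some quasi-polynomial time scale (Section 4.1).
- This property survives interruptions by transitions that the chain can already make (Section 4.2).
- Forgetting the hidden state costs little reward (Section 4.4).

Sections 4.1 and 4.2 concern an arbitrary Markov kernel $K$ on at most $S$ states, and a move is one transition of $K$. Fix $\lambda\le1/2$ and a state $v$. Let $\nu$ be the law of the endpoint of a $\lambda$-walk from $v$. Let $f(w)$ be the probability that a $\lambda$-walk from $w$ does not meet $v$, where the starting point counts as met.

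The length of a walk is memoryless, which gives the following *regeneration property*: given that a walk meets $v$, and given everything up to the first meeting, its endpoint has law $\nu$.

**Definition 5** (Anchor). *The state $v$ is a $\lambda$-anchor if $\nu f:=\sum_w\nu(w)f(w)\le\epsilon$.*

### 4.1 Existence of an Anchor

**Lemma 1.** *For every kernel $K$, start state and integer $t_0\ge1$, there are $I<b^k$, $j<k$ and a $\lambda_j$-anchor $v$ such that a $\lambda_j$-walk begun after $It_0$ moves meets $v$ with probability at least $1/(4Sb^k)$.*

This probability does not depend on $t_0$. That is what allows Algorithm 1 to choose $t_0$ much larger than its library.

*Proof.* Arrange the first $t_0b^k$ time points of the chain in a complete $b$-ary tree of intervals. The tree has depth $k$, and its leaves have length $t_0$. An interval *contains* a state if the chain is in that state at one of its time points.

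*Step 1: a balanced node.* Call an internal node *balanced* if each of its children contains more than half of the distinct states that the node contains. Every trajectory has a balanced node. Otherwise we could descend from the root, at least halving the number of states each time, and reach a leaf with at most $S/2^k<1$ states. Note that any two children of a balanced node share a state.

*Step 2: two likely events.* Consider an internal node whose children have length $t$. Divide its $3m^2$ children into $m^2$ consecutive *triples*, and divide these into $m$ consecutive *stretches* of $m$ triples. Say that $u$ *leads to* $v$ if the chain started in $u$ meets $v$ within $2t$ moves with probability at least $1/(4S)$. Consider the following properties.

- (E1) If $u$ does not lead to $v$, then at most $m^2/(2S)$ triples contain $u$ in their first child and $v$ in their second.
- (E2) If the first child of every triple in a stretch contains a state that leads to $v$, then the stretch contains $v$.

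For (E1), condition on the path before a triple and apply the strong Markov property at the first occurrence of $u$ in its first child. The triple is counted with probability at most $1/(4S)$. By the Chernoff bound, (E1) fails for a given node and pair with probability at most $e^{-m^2/(12S)}$.

For (E2), apply the strong Markov property at the first occurrence, in a triple's first child, of a state leading to $v$. The next $2t$ moves lie inside the triple. So (E2) fails for a given stretch and $v$ with probability at most $(1-1/(4S))^m\le e^{-m/(4S)}$.

There are at most $b^k$ internal nodes and at most $b^k$ stretches in total. By Eq. (1) and a union bound, both properties hold everywhere with probability at least $1/2$.

*Step 3: a state without long absences.* Assume (E1) and (E2), and take a balanced node. By averaging, some state $v$ lies in the second child of more than $m^2/2$ triples.

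Let $J$ be any child of the node. It shares a state with the first child of each of these triples. Hence some state $u$ in $J$ lies in the first child of more than $m^2/(2S)$ of them. By (E1), $u$ leads to $v$. Since $J$ was arbitrary, (E2) shows that every stretch of the node contains $v$.

There are at most $Sb^k$ choices of a node and a state. So for one fixed node and one fixed $v$, the event $E$ that every stretch of this node contains $v$ satisfies
$$\mathbb P[E]\ge\frac1{2Sb^k}=4e^{-\kappa}.$$
Let this node start at time $It_0$ and have children of length $t_0b^j$. Its stretches have length $\Delta:=3mt_0b^j$, and $\lambda_j=\epsilon/(4\Delta)$.

*Step 4: $v$ is an anchor.* Let $n:=\lceil2\kappa/\epsilon\rceil$, so that $n+1\le4\kappa/\epsilon$. From time $It_0$ on, cut the trajectory into $n+1$ consecutive $\lambda_j$-walks, whose lengths are independent of the trajectory.

Each walk has length at least $2\Delta$ with probability at least $1-\epsilon/2$. Given that all of them do, their expected total length is at most
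$$(n+1)(2\Delta+4\Delta/\epsilon)\le20\kappa\Delta/\epsilon^2\le m\Delta/2 .$$
By Markov's inequality, they then all lie inside the node with probability at least $1/2$. In this case each walk includes a whole stretch, and on $E$ each walk meets $v$.

By regeneration, the probability that all $n+1$ walks meet $v$ is at most $(1-\nu f)^n$. Therefore
$$(1-\nu f)^n\ge4e^{-\kappa}\cdot\tfrac12(1-\epsilon/2)^{n+1}\ge e^{-\kappa}(1-\epsilon/2)^n .$$
Taking $n$-th roots gives $1-\nu f\ge e^{-\epsilon/2}(1-\epsilon/2)\ge1-\epsilon$.

Finally, the first walk meets $v$ whenever $E$ holds and its length is at least $2\Delta$. This has probability at least $\mathbb P[E]/2$. □

### 4.2 Probability of Losing the Anchor

**Lemma 2.** *Let $K'$ be a Markov kernel with $K'(w,w')\le CK(w,w')+\eta$ for all $w,w'$. Then*
$$\nu K'f\le\nu f+S\eta+\sqrt{6C\lambda}.$$

*Proof.* Let $h:=1-f$. We have $h=(1-\lambda)Kh$ outside $v$, and $h(v)=1$. Hence $Kh\le h/(1-\lambda)\le h+2\lambda$ everywhere, that is, $Kf\ge f-2\lambda$.

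Next, $\nu=\lambda\mathbb 1_v+(1-\lambda)\nu K$. So $\nu K\le\nu/(1-\lambda)$, and $\nu K(f^2)\le\nu(f^2)+2\lambda$. Together these give
$$\sum_{w,w'}\nu(w)K(w,w')\big(f(w')-f(w)\big)^2=\nu K(f^2)-2\nu(f\cdot Kf)+\nu(f^2)\le6\lambda.\tag{2}$$

Let $K'':=\min(K',CK)$ entrywise. Its rows sum to at most 1, and $0\le K'-K''\le\eta$. Thus
$$\nu K'f-\nu f\le S\eta+\sum_{w,w'}\nu(w)K''(w,w')\,|f(w')-f(w)| .$$
By the Cauchy–Schwarz inequality, $K''\le CK$ and Eq. (2), the sum is at most $\sqrt{6C\lambda}$. □

### 4.3 Probability of a Productive Round

For a hypothesis $\pi$, let $K_\pi(w,w')$ be the probability that $\pi$ ends in $w'$ when started in $w$. A pair $(w,w')$ is *known* if $K_\pi(w,w')\ge\eta$ for some $\pi$ in the library. Fix a target state $g$. A round is *productive* if it visits $g$ or makes a new pair known.

**Lemma 3.** *Given the past, each round is productive with probability at least $\beta:=1/(16kSb^{2k})$.*

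*Proof.* Condition on the past, including the current hidden state. Moves in this round follow the kernel $K$ that averages $K_\pi$ over the library.

Call a hypothesis $\pi$ *stale* if all pairs with $K_\pi(w,w')\ge\eta$ are known at the start of the round. A known pair has $K(w,w')\ge\eta/(RN+1)=1/C$. So a stale $\pi$ satisfies $K_\pi\le CK+\eta$.

Take $I,j,v$ from Lemma 1. Since $S\eta=\epsilon$ and $6C\lambda_j\le\epsilon^2$, Lemma 2 gives
$$\nu K_\pi f\le3\epsilon\quad\text{for every stale }\pi.\tag{3}$$
With probability at least $1/(4kSb^{2k})$, the algorithm draws this $(I,j)$ and its first walk meets $v$. Condition on this event.

Consider an *ideal run* of $\mathfrak E$ with independent start states from $\nu$. After an episode that ends in $w$, declare a *break* with probability $f(w)$. Breaks do not affect the ideal run. In the real run, a break corresponds to the next walk missing $v$. By regeneration, the two runs can be coupled to agree up to and including the first episode that is followed by a break.

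In the ideal run, each start state is independent of the current hypothesis. By Eq. (3), the probability that some stale hypothesis is followed by a break is at most $3\epsilon N=1/4$. The ideal run visits $g$ with probability at least $1/2$.

So, with probability at least $1/4$, the ideal run visits $g$ and no stale hypothesis is followed by a break. If there is no break at all, the real run visits $g$. Otherwise the real run uses a hypothesis that is not stale, and a new pair becomes known. In both cases the round is productive. □

### 4.4 Bound on the Value of Knowing the State

Fix a state $g$. An agent that knows $\mathcal M$, but not its current state, can guess that state uniformly and run the corresponding policy of Assumption 1. By Markov's inequality, from every start state,
$$\mathbb P[\,g\text{ is visited within }2D\text{ steps}\,]\ge\frac1{2S}.\tag{4}$$
If it stops after a uniformly random number of steps in $\{1,\dots,2D\}$, it ends in $g$ with probability at least $1/(4SD)$. We call this *aiming at* $g$.

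**Lemma 4.** *For every $H$, we have $V_H-W_H\le13D\sqrt{SH}$.*

*Proof.* Set $F:=4SD(2D+1)$ and $G:=\sqrt{2(F+1)H}$. For $\theta\in[0,1]$, define the *gain* $X_t:=\sum_{i\le t}(r_i-\theta)$.

A *plan* is a policy with a stopping time $\tau\le H$, both based on observations and private randomness. It is *safe* if $X_\tau\ge-1$ for every observation sequence. Call $\theta$ *attainable* if $\mathbb E_sX_\tau\ge F$ for some state $s$ and some safe plan. Let $\theta^*$ be the supremum of the attainable values, or $0$ if there are none. The value $1$ is not attainable.

*Upper bound on $V_H$.* Suppose $\theta$ is not attainable, and take any plan and start state. For $0\le t<H$, let
$$Z_t:=(X_\tau-X_t)\,\mathbb 1\{t<\tau\text{ and }X_u\ge X_t\text{ for all }t\le u\le\tau\}.$$
Condition on everything up to a time $t<\tau$, including the hidden state. Continue the plan, but also stop as soon as the gain falls below $X_t$. This continuation is a safe plan, and it gains at least $Z_t-1$. Hence $\mathbb EZ_t\le F+1$.

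For each level $y\in[0,X_\tau)$, let $t(y)$ be the last time $t\le\tau$ with $X_t\le y$. Then $Z_{t(y)}\ge X_\tau-y$. The levels with $t(y)=t$ lie in $[X_t,X_{t+1})$, which has length at most 1. Integrating over $y$ gives
$$\sum_{t<H}Z_t\ge\tfrac12\max(X_\tau,0)^2 .$$
Taking expectations and using Jensen's inequality, we obtain
$$\mathbb E X_\tau\le G\quad\text{for every plan and every start state.}\tag{5}$$
By continuity in $\theta$, Eq. (5) holds at $\theta^*$. In particular, $V_H\le\theta^*H+G$.

*Lower bound on $W_H$.* We claim that $W_H\ge\theta^*H-G-2D$. This is trivial if $\theta^*=0$. Otherwise take an attainable $\theta$, with its state $s$ and its safe plan. Repeat the following cycle: aim at $s$, then run the plan. From any state, the expected gain of a cycle is at least
$$-2D-1+\frac F{4SD}=0.$$

By optional stopping, the cycles begun before time $H$ have nonnegative expected total gain. The part of the last cycle that lies after time $H$ consists of at most $2D$ aiming steps and the remainder of a plan. By Eq. (5) at $\theta^*$, its expected gain is at most $2D+G+(\theta^*-\theta)H$. Hence, from every start state,
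$$\mathbb E\sum_{t\le H}r_t\ge\theta H-2D-G-(\theta^*-\theta)H.$$
Letting $\theta$ tend to $\theta^*$ proves the claim.

Since $F+1\le13SD^2$, we conclude that $V_H-W_H\le2G+2D\le13D\sqrt{SH}$. □

### 4.5 Supplementary Lemma

**Lemma 5.** *(a) An algorithm that is a $(B,\gamma)$-learner for every $\mathcal M^g$ yields an $(N,H)$-explorer for $\mathcal M$ with $H=(32SD)^2$ and $N=16SD(BH^\gamma+1)$.*

*(b) A reset-free algorithm with regret at most $B'T^{\alpha'}$ in every $\mathcal M^g$, where $B'\ge1$ and $0\le\alpha'<1$, yields a policy with cover time $16SD\lceil(16SDB')^{1/(1-\alpha')}\rceil$.*

*Proof.* Run the algorithm in $\mathcal M$ and always report the extra bit as $0$. For every $g$, this run agrees with a run in $\mathcal M^g$ until $g$ is first visited. So both runs visit $g$ with the same probability.

By Eq. (4), in $\mathcal M^g$ we have $V_T\ge W_T\ge T/(8SD)$ for all $T\ge2D$.

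For (a), train the learner and run its output for one more episode. In $\mathcal M^g$, this episode has expected reward at least $H/(8SD)-2\sqrt H=H/(16SD)$. For (b), run the algorithm for $T=\lceil(16SDB')^{1/(1-\alpha')}\rceil$ steps. In $\mathcal M^g$, its expected reward is at least $T/(16SD)$.

In both cases $g$ is visited with probability at least $1/(16SD)$. With $16SD$ fresh repetitions, this probability exceeds $1/2$. □

### 4.6 Proof of Theorem 1 and its Corollaries

*Proof of Theorem 1.* (a) By Lemma 3, the number of productive rounds stochastically dominates a binomial variable with mean $R\beta=8S^2$. By the Chernoff bound, it exceeds $S^2$ with probability at least $1-e^{-S^2}\ge3/4$. At most $S^2$ rounds make a new pair known, so in this case $g$ is visited.

Since $1/\lambda_j\le t_0b^k$, the expected length of a round is at most $3NHt_0b^k$ steps. With probability at least $3/4$, the algorithm therefore ends within
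$$\Lambda:=12RNHt_0b^k$$
steps. So it visits $g$ within $\Lambda$ steps with probability at least $1/2$. (If it ends early, it continues with arbitrary actions.) By Eq. (1), $b$ is polynomial in $NS$, and so $\Lambda=H(NS)^{O(\log S)}$.

(b) A randomly stopped run of the covering policy has a kernel whose entries are all at least $1/(2\Lambda)$. Let $\mu$ be its stationary distribution. Given the past, a simulated reset ends within total variation distance
$$(1-1/(2\Lambda))^{4\Lambda\ln T}\le T^{-2}$$
of $\mu$. There are at most $T$ resets. At a cost of at most 1 in expected reward, we may thus assume that episodes start independently from $\mu$.

Let $H:=\lceil T^{2/(2\gamma+3)}\rceil$. A reset takes at most $\Gamma:=\Lambda\lceil4\Lambda\ln T\rceil$ steps. The learned policy is therefore run for at least
$$n:=\max\big(0,\lfloor T/(H+\Gamma)\rfloor-BH^\gamma\big)\le T/H$$
episodes. By Lemma 4, each has expected reward at least $V_H-15D\sqrt{SH}$.

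Conditioning on the hidden state and the history every $H$ steps shows that $V_T\le(T/H+1)V_H$. As $V_H\le H$, the regret is at most
$$\Big(\frac TH+1-n\Big)H+15nD\sqrt{SH}+1\le\frac{T\Gamma}H+3BH^{\gamma+1}+\frac{15D\sqrt S\,T}{\sqrt H}+1 .$$

The last three terms are $O((B+D\sqrt S)T^\alpha)$. The first is $O(\Lambda^2T^{2\alpha-1}\ln T)$. It is $O(T^\alpha)$ once $T^{(1-\alpha)/2}\ge\Lambda^2$, that is, once $T\ge\Lambda^{8\gamma+12}$. For smaller $T$, the regret is at most $T\le\Lambda^{8\gamma+12}$.

(c) Lemma 5(a) and part (a) give cover time $(BSD)^{O(\log S)}$. Now apply part (b). □

*Proof of Corollary 1.* A covering policy for $\mathcal M$ also covers each $\mathcal M^g$ by ignoring the extra bit. So (i) implies (ii) by Theorem 1(b). The converse is Lemma 5(b). □

*Proof of Corollary 2.* [Liu *et al.*, 2022] prove the following for $\sigma$-weakly revealing POMDPs with horizon $H$ and unknown initial distribution. With probability $1-\delta$, their algorithm OMLE has regret at most $\mathrm{poly}(S,A,Y,H,1/\sigma,\log(n/\delta))\sqrt n$ over $n$ episodes. Hence, for polynomial $n$, a uniformly random one of its policies is within 1 of optimal in expectation.

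Their episodes begin with an observation, which we supply by taking a fixed first action. The optimal value after this action is at least $W_{H-1}\ge W_H-1$. So OMLE gives a learner with polynomial $B$ and constant $\gamma$.

The emission matrix of $\mathcal M$ arises from that of $\mathcal M^g$ by adding pairs of rows, an operation of norm $\sqrt2$. Thus $\mathcal M^g$ is $(\sigma/\sqrt2)$-weakly revealing with $2Y$ observations. Running OMLE with these parameters, we can apply Theorem 1(c). □

## 5 Lower Bound

We now prove Theorem 2. The environments reward an agent that can collect independent samples of the hidden state, while the state drifts at $k$ different speeds. The action and observation sets are exponentially large, though their elements are strings of polynomial length.

### 5.1 The Environments

Let $\rho:=\sqrt N$, $T:=\rho^k$ and $\ell:=\lceil\log_2(2kN)\rceil$. The states are $\{0,1\}^k\cup\{g\}$. Entering $g$ gives an observed reward of 1, and all other rewards are 0. In the rules below, a current state $g$ is treated as $0^k$.

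A *word* is a sequence of elements of $\{0,1\}^k$. A word of length $N$ is *plausible* unless some coordinate shows both $\ell$ consecutive zeros and $\ell$ consecutive ones. Let $\mathcal W$ be the set of nonempty words of length less than $N$. For a large integer $n$, let $\mathcal X$ be a set of $n^2|\mathcal W|$ *tokens*.

A member of the family is specified by a password $z\in[n]$ and an injection $\phi:\mathcal W\times[n]\to\mathcal X$. The token $\phi(w,u)$ *represents* $w$, and a public symbol $\varnothing$ represents the empty word. There are two kinds of action.

- JUMP$(z',s')$ moves to $s'$ if $z'=z$.
- APPEND$(x)$, when $x$ represents a word $w$, forms $w'$ by appending the current state to $w$. If $|w'|<N$, the agent observes $\phi(w',u)$ for a uniformly random $u\in[n]$. If $|w'|=N$ and $w'$ is plausible, the agent observes $z$.

Nothing else is observed. After every action other than a successful JUMP, each coordinate $i\in\{1,\dots,k\}$ is independently replaced by a fair coin flip with probability $\rho^{-i}$. An agent that knows the member knows $z$, so $D=1$.

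### 5.2 Proof of Theorem 2

*Proof.* (a) With resets, the agent makes one APPEND at the start of each episode, always using the latest token. After $N$ episodes, it has built a word with independent, identically distributed letters. In each coordinate, one of the two values has probability at most $1/2$. So the word is implausible with probability at most $kN2^{-\ell}\le1/2$.

Once it has $z$, the agent jumps to each of the $S\le2N$ states in turn. This is a $(3N,1)$-explorer.

The learner makes $\lceil\log_2H\rceil$ attempts to obtain $z$ and then tries each jump. It outputs the policy that always jumps to the rewarded state. This takes at most $3NH$ episodes and gives expected reward at least $H-1$.

(b) Draw $z$ and $\phi$ uniformly, start in $0^k$, and run any algorithm for $T$ steps. We compare this with a *blind game*, in which:

- each issued token is uniform among those not yet issued or submitted;
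- tokens that were never issued represent nothing;
- all jumps fail, and $z$ is never revealed.

By sampling $\phi$ lazily, we can couple the two games until one of four events occurs: a value $u$ repeats, a submitted token that was never issued turns out to represent a word, the password is guessed, or a plausible word is completed. The first three have total probability $O(T^2/n)$, which is at most $1/8$ for large $n$. The state $g$ cannot be visited before one of the four events.

In the blind game, the agent's actions and observations are independent of the hidden trajectory. Condition on them. At most $T$ words are completed, and each lists the hidden states at $N$ fixed, strictly increasing times. We bound the probability that one such word is plausible.

Divide its times into $\lfloor N/\ell\rfloor$ groups of $\ell$ consecutive ones. The *span* of a group is its last time minus its first. Each span lies in $[\rho^{i-1},\rho^i)$ for some $i\in\{1,\dots,k\}$. So for one value of $i$ there are at least $2q$ such groups, where $q:=\lfloor N/(2k\ell)\rfloor$. Pair them in chronological order.

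Fix $c\in\{0,1\}$ and a pair, and condition on the trajectory up to the start of its first group.

- Coordinate $i$ is replaced during the first group with probability at least $1-e^{-1/\rho}\ge1/(2\rho)$.
- Given this, it equals $c$ at the start of the second group with probability $1/2$.
- It is then not replaced during the second group with probability at least $(1-\rho^{-i})^{\rho^i}\ge1/4$.

So each pair produces $\ell$ consecutive values $c$ with conditional probability at least $1/(16\rho)$. The word is therefore plausible with probability at most $2e^{-q/(16\rho)}$.

Since $k\le\log_2N$, we have $q/\rho=\Omega(\sqrt N/\log^2N)$, while $\ln T=O(\log^2N)$. Hence $2Te^{-q/(16\rho)}\le1/8$ for $N\ge N_0$.

Altogether, $g$ is visited with probability at most $1/4$ on average over the family, and so also on some member. On that member, the expected reward is at most $T/4$, whereas $V_T=T$. □

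## 6 Concluding Remarks

We showed that algorithms designed for resets can be used as black-boxes on a single trajectory with hidden states. The cost for exploration is quasi-polynomial, and this is optimal in general. For regret, the same cost appears only as an additive term.

Two questions remain open: 1) whether the cost becomes polynomial when the action and observation sets are small, in particular for weakly revealing POMDPs, and 2) what the best exponent of $T$ is in Theorem 1.

## References

[Azizzadenesheli *et al.*, 2016] K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. In *COLT*, 2016.

[Cai *et al.*, 2022] H. Cai, T. Ma, and S. Du. Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. In *ICML*, 2022.

[Chen *et al.*, 2023] L. Chen, A. Tirinzoni, A. Lazaric, and M. Pirotta. Layered state discovery for incremental autonomous exploration. In *ICML*, 2023.

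[Even-Dar *et al.*, 2005] E. Even-Dar, S. Kakade, and Y. Mansour. Reinforcement learning in POMDPs without resets. In *IJCAI*, 2005.

[Gajane *et al.*, 2023] P. Gajane, P. Auer, and R. Ortner. Autonomous exploration for navigating in MDPs using blackbox RL algorithms. In *IJCAI*, 2023.

[Jafarnia-Jahromi *et al.*, 2022] M. Jafarnia-Jahromi, R. Jain, and A. Nayyar. Online learning for unknown partially observable MDPs. In *AISTATS*, 2022.

[Jaksch *et al.*, 2010] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

[Lim and Auer, 2012] S. H. Lim and P. Auer. Autonomous exploration for navigating in MDPs. In *COLT*, 2012.

[Liu *et al.*, 2022] Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? In *COLT*, 2022.

[Mhammedi *et al.*, 2024] Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

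[Nummelin, 1984] E. Nummelin. *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press, 1984.

[Rakhsha *et al.*, 2021] A. Rakhsha, X. Zhang, X. Zhu, and A. Singla. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv:2102.08492, 2021.

[Rivest and Schapire, 1993] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.

[Rohatgi and Foster, 2025] D. Rohatgi and D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[Russo *et al.*, 2025] A. Russo, A. M. Metelli, and M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. In *AISTATS*, 2025.

[Tarbouriech *et al.*, 2020] J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. Improved sample complexity for incremental autonomous exploration in MDPs. In *NeurIPS*, 2020.

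[Wei *et al.*, 2021] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, and R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. In *AISTATS*, 2021.

[Xiong *et al.*, 2022] Y. Xiong, N. Chen, X. Gao, and X. Zhou. Sublinear regret for learning POMDPs. *Production and Operations Management*, 2022.
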